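\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\sA}{\mathsf A}
\newcommand{\sX}{\mathsf X}
\newcommand{\sO}{\mathsf O}
\newcommand{\sT}{\mathsf{Tr}}
\newcommand{\sn}{\mathsf n}
\newcommand{\DG}{D^{\mathrm G}}
\newcommand{\Dd}{D^{\downarrow}}
\newcommand{\Err}{\operatorname{Err}}
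\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Low-Degree Poincar\'e Inequalities and Universality of\\ Simulated Annealing for Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Mohanty, Rajaraman, and Wu proved that annealed Langevin diffusion samples from spherical mixed $p$-spin glasses with Gaussian couplings, up to the stochastic localization threshold. We determine how this guarantee depends on the law of the couplings. For i.i.d.\ couplings with $4+\eta$ moments and interactions of top order $p_*$, annealing on a polynomial schedule samples in total variation if and only if $\Pr(|J|>t)=o(t^{-2p_*})$.

The result holds past the stochastic localization threshold, in the whole non-shattered phase, which is the conjectured range of the algorithm. A total diffusion time of $O(\sqrt N\log N)$ suffices. For Gaussian couplings, the attainable error also improves from $e^{-\Omega(N^{1/5})}$ to $e^{-\Omega(\sqrt N)}$.

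The main tool is a Poincar\'e inequality in the planted model for functions of low degree in the disorder. It follows from the commutation relations of creation and annihilation operators, and for this reason it transfers between laws of the couplings.
\end{abstract}

\section{Introduction}

Simulated annealing is one of the oldest methods for sampling from a Gibbs measure $d\mu_H\propto e^{H}$. It starts at infinite temperature, where sampling is trivial, and runs a local Markov chain while the temperature is lowered in small steps. Since each step begins near equilibrium, the method can succeed even when the chain has traps that make its worst-case mixing time exponential. Mean-field spin glasses are a basic family of examples with such traps.

\paragraph{Spherical spin glasses.}
Let $\rho$ be the uniform measure on $S_N=\{x\in\R^N:|x|^2=N\}$. Fix $\gamma_2,\dots,\gamma_{p_*}\ge0$ with $\gamma_{p_*}>0$, and let $\xi(q)=\sum_p\gamma_p^2q^p$. The mixed $p$-spin Hamiltonian and its Gibbs measure are
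\[
H(x)=\sum_{p=2}^{p_*}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^NJ_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad d\mu_H\propto e^H\,d\rho .
\]
The couplings $J_\alpha$, indexed by $\alpha\in\cI=\bigsqcup_p[N]^p$, are independent with mean $0$ and variance $1$.

\paragraph{Annealed Langevin diffusion.}
The algorithm has two parameters, $m$ and $T$. It starts from $\rho$ and, for $j=1,\dots,m$, runs the Langevin diffusion of $\frac jmH$ for time $T$. Let $\nu_{m,T}$ be the law of its output, given $H$. Huang, Mohanty, Rajaraman, and Wu \cite{HMRW24} showed that a polynomial schedule achieves $\dtv(\nu_{m,T},\mu_H)\le e^{-cN^{1/5}}$ with probability $1-e^{-cN^{1/5}}$, provided that the couplings are Gaussian and
\begin{equation}\label{eq:SL}
\xi''(q)<(1-q)^{-2}\quad\text{for all }q\in[0,1).\tag{$\mathsf{SL}$}
\end{equation}
Physics predicts that Langevin dynamics equilibrates under the weaker condition \cite{CHS93}
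\begin{equation}\label{eq:NS}
\xi''(0)<1\quad\text{and}\quad\xi'(q)<\frac q{1-q}\quad\text{for all }q\in(0,1).\tag{$\mathsf{Non\text{-}shattering}$}
\end{equation}
This says that the temperature is strictly above the shattering temperature. The two conditions differ for every pure model with $p\ge3$.

\paragraph{Beyond Gaussian disorder.}
The proof in \cite{HMRW24} uses Gaussianity throughout: planting adds a spike, conditioning on a TAP fixed point leaves a Gaussian process, and the disorder can be rotated freely. All three properties fail already for $J_\alpha=\pm1$. Lindeberg's replacement method, which gives universality of the free energy, does not control a quantity as fine as total variation distance. We show that the sampling guarantee is nevertheless universal, and we find the tail condition at which universality stops.

\subsection{Sampling with general disorder}

Write $p(\alpha)$ for the length of the tuple $\alpha$. The law of $J_\alpha$ may depend on $N$ and $\alpha$. We use two conditions, in which $\eta,B>0$ are constants:
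\begin{gather}
\sup_{N,\alpha}\E|J_\alpha|^{4+\eta}\le B,\tag{$\mathsf{Moment}$}\label{eq:mom}\\
\lim_{t\to\infty}\ \sup_{N,\alpha}\ t^{2p(\alpha)}\Pr(|J_\alpha|>t)=0.\tag{$\mathsf{Tail}$}\label{eq:tail}
\end{gather}

\begin{theorem}[Universality]\label{thm:main}
Assume \eqref{eq:NS}, \eqref{eq:mom}, and \eqref{eq:tail}. There are constants $c,C>0$ and events $\mathcal G_N$ with $\Pr(\mathcal G_N)\to1$ such that for all large $N$, all $m\ge\sqrt N$, and all $T\le e^{N^c}$,
\[
\E\big[\one_{\mathcal G_N}\,\dtv(\nu_{m,T},\mu_H)\big]\le Cm\big(e^{-cT}+e^{-N^c}\big).
\]
If the couplings are uniformly subexponential, then $\Pr(\mathcal G_N)\ge1-e^{-N^c}$.
\end{theorem}

Thus $m=\lceil\sqrt N\rceil$ and $T=O(\log N)$ give any inverse polynomial accuracy. The couplings need not be symmetric or have a density. The next theorem shows that \eqref{eq:tail} cannot be relaxed at any temperature in this range.

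\begin{theorem}[Sharp tail condition]\label{thm:iff}
Assume \eqref{eq:NS}, and let the couplings be i.i.d.\ copies of a fixed variable $J$ satisfying \eqref{eq:mom}. Let $m\ge\sqrt N$ and $T\ge\log^2N$ be bounded by a polynomial in $N$. Then $\dtv(\nu_{m,T},\mu_H)\to0$ in probability if and only if $t^{2p_*}\Pr(|J|>t)\to0$ as $t\to\infty$.
\end{theorem}

When the tail condition fails, we still identify the output. It is close to $\mu_H$ conditioned on having no large coordinate (Proposition~\ref{prop:cube}).

Gaussian couplings require no truncation, and the same argument then gives a smaller error.

\begin{theorem}[Gaussian couplings]\label{thm:gauss}
Assume \eqref{eq:NS} and let the couplings be standard Gaussian. There are $c,C>0$ such that for all $m\ge\sqrt N$ and $T\ge0$,
\[
\E\,\dtv(\nu_{m,T},\mu_H)\le Cm\big(e^{-cT}+e^{-c\sqrt N}\big).
\]
\end{theorem}

\begin{remark}
Integrating \eqref{eq:SL} gives \eqref{eq:NS}. So Theorem~\ref{thm:gauss} and Markov's inequality recover the main theorem of \cite{HMRW24}, with its schedule $m\asymp N^{4/5}$, $T\asymp N^{1/5}$. Taking $m=T=\lceil\sqrt N\rceil$ gives error $e^{-c\sqrt N}$ with probability $1-e^{-c\sqrt N}$. As in that paper, we analyze the diffusion in continuous time.
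\end{remark}

\subsection{Related work}

\paragraph{Sampling from Gaussian spin glasses.}
Spherical models have a spectral gap at high enough temperature \cite{GJ19}, and metastable states can destroy it before shattering occurs \cite{AJ24}. The threshold \eqref{eq:SL} was first reached in \cite{HMP24} by algorithmic stochastic localization \cite{AMS22}, and it is a barrier for that method. Shattering obstructs stable sampling algorithms \cite{AMS23}. Whether annealing reaches the shattering threshold was asked in \cite{HMRW24} and is still recorded as open in \cite{DHMR26}. For the Sherrington--Kirkpatrick model on the hypercube, recent works give total variation samplers at all $\beta<1$ \cite{LSS26,DHMR26,HLY26}, and \cite{Ope26} reports a spectral gap in that range.

\paragraph{Universality.}
Spectral criteria for mixing, such as \cite{EKZ22}, do not depend on the law of the couplings. They give worst-case mixing, so they cannot apply once metastable states exist. Universality of Langevin dynamics with pair interactions is known on bounded time intervals \cite{DG21}. Sawhney and Sellke \cite{SS24} proved universality of the spherical free energy under $2p$ moments, and Kim \cite{Kim26} studied heavier tails. The exponent in \eqref{eq:tail} has the same origin as theirs. Section~\ref{sec:deloc} follows \cite{SS24} in separating the large coordinates of a configuration from the small ones.

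\paragraph{Techniques.}
From \cite{HMRW24} we take the plan of chaining warm starts by means of a weak Poincar\'e inequality, and the use of planting \cite{AC08}. The recursion $q\mapsto\xi'(q)/(1+\xi'(q))$ in our proof is familiar. Its fixed points solve the plateau equation of \cite{CHS93}, and it is the dense analogue of reconstruction on trees \cite{MM06}. The idea that low coordinate degree makes a general channel look Gaussian appears in Kunisky's work on hypothesis testing \cite{Kun24}. Grading a Markov generator by degree is standard for particle systems \cite{SVY00}. Our weighted estimate is of Combes--Thomas type \cite{CT73}, and our contiguity proof adapts Marton's coupling \cite{Mar96}.

\subsection{Open problems}

We have not tried to optimize the exponent in Theorem~\ref{thm:main}. Also, \eqref{eq:mom} excludes dilution to vanishing density.

\begin{problem}
For $\pm1$ couplings, does annealing reach error $e^{-\Omega(N)}$ in polynomial time?
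\end{problem}

\begin{problem}
Suppose each coupling is zero except with probability $N^{-a}$, and is normalized to have variance $1$. For which $a$ does Theorem~\ref{thm:main} remain true?
\end{problem}

\subsection{Organization}

Section~\ref{sec:overview} sketches the argument, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:fock} proves the central inequality. Section~\ref{sec:planted} derives mixing and contiguity for a planted model with general disorder. Section~\ref{sec:sampling} proves the three theorems, using a delocalization estimate from Section~\ref{sec:deloc}.

\section{Technical overview}\label{sec:overview}

This section is informal, and the proofs do not rely on it. Write $H(x)=\la J,\phi(x)\ra$ and start with Gaussian couplings. In the planted model, $x\sim\rho$ and $Y=\phi(x)+g$ with $g$ standard Gaussian. The law of $x$ given $Y$ is the Gibbs measure with couplings $Y$.

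\paragraph{A Poincar\'e inequality at low degree.}
Let $D$ be the gradient in $x$ at fixed $Y$. Metastable states rule out the inequality $\E\Var(F\mid Y)\le C\,\E|DF|^2$ for general $F(x,Y)$. These states have exponentially small mass, however, and a polynomial of low degree in $Y$ cannot concentrate on so rare an event. We prove the inequality for such polynomials.

Let $\nabla$ be the gradient in $x$ at fixed $g$. Since $x$ and $g$ are independent, $\nabla$ obeys the Poincar\'e inequality of the sphere. So the task is to bound $\nabla-D$, which is the derivative in $g$ contracted against copies of $\sn=x/\sqrt N$. This reduces to the following principle.
\begin{quote}
\emph{A low-degree vector field that varies slowly in $x$ is nearly orthogonal to $x$.}
\end{quote}

\paragraph{Where the threshold comes from.}
Suppose that every slowly varying field $\Psi$ has at most a fraction $q$ of its squared norm along $\sn$. Integration by parts expresses the component $f=\la\Psi,\sn\ra$ through certain tensor fields $\sA_p\Psi$, contracted with $p-1$ copies of $\sn$. These fields also vary slowly, and they satisfy an approximate Bessel inequality $\|f\|^2+\sum_p\|\sA_p\Psi\|^2\le\|\Psi\|^2$. Applying the hypothesis to each of their indices gives
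\[
\|f\|^2\le\xi'(q)\big(\|\Psi\|^2-\|f\|^2\big).
\]
So $q$ improves to $\xi'(q)/(1+\xi'(q))$. Under \eqref{eq:NS}, this iteration runs from $1$ to $0$.

\paragraph{From low degree to annealing.}
The likelihood ratio between inverse temperatures $N^{-1/2}$ apart essentially has bounded degree. We show that Langevin diffusion moves little of its mass to high degree before its variance has decayed. Each annealing stage therefore equilibrates.

\paragraph{General disorder.}
We replace polynomial degree by Efron--Stein degree. If $x$ has no large coordinate, planting tilts each coupling only slightly. The resulting operator $D$ is then a small perturbation of the Gaussian one on a larger Fock space. It follows that annealing samples from the Gibbs measure restricted to such $x$. Condition \eqref{eq:tail} enters only in showing that the rest of the sphere has negligible mass.

\section{Preliminaries}\label{sec:prelim}

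\paragraph{Notation.}
\begin{itemize}
\item $|\cdot|$ is a Euclidean or Hilbert space norm, and $\sn=x/\sqrt N$.
\item $\partial_i$ is a Euclidean derivative, and $\nabla_i$ is the $i$th Cartesian component of the spherical gradient.
\item A tuple $\alpha$ is \emph{even} if every index occurs in it an even number of times.
\item Unless stated otherwise, constants $c,C>0$ depend only on $\xi,\eta,B$. They may change between lines, and $N$ is always large.
\end{itemize}
For $\alpha=(i_1,\dots,i_p)$ let $\phi_\alpha(z)=\gamma_pN^{-(p-1)/2}z_{i_1}\cdots z_{i_p}$. Then $H=\la J,\phi\ra$ and $\la\phi(z),\phi(z')\ra=N\xi(\la z,z'\ra/N)$. For $|z|\le\sqrt N$ and $S\subseteq[N]$, direct computation gives
\begin{equation}\label{eq:phi}
\|d\phi(z)\|_{\rm op}\le C,\quad\|d^2\phi(z)\|_{\rm op}\le\frac C{\sqrt N},\quad\sum_{\alpha\text{ meets }S}\phi_\alpha(z)^2\le C|z_S|^2,\quad\sum_{\alpha\text{ even}}|\phi_\alpha(z)|\le C\sqrt N.
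\end{equation}

\subsection{Langevin diffusion}

The Langevin diffusion of $W:S_N\to\R$ has generator $\Delta+\la\nabla W,\nabla\ra$. It is reversible for $\pi\propto e^W\rho$, with Dirichlet form $\E_\pi|\nabla g|^2$.

\begin{fact}[Bakry--\'Emery and Herbst; see \cite{BGL14}]\label{fact:BE}
If $N\ge8$ and the Riemannian Hessian of $W$ is at most $1/4$, then $\operatorname{Ent}_\pi(g^2)\le4\E_\pi|\nabla g|^2$ and $\Var_\pi g\le2\E_\pi|\nabla g|^2$. Moreover $\E_\pi e^{t(g-\E_\pi g)}\le e^{t^2}$ for $1$-Lipschitz $g$ and $t\in\R$.
\end{fact}

\subsection{Fock space}

Let $\cH$ be a real separable Hilbert space. Its symmetric Fock space $\cF=\bigoplus_{j\ge0}\cF_j$ is the $L^2$ space of a standard Gaussian process over $\cH$, graded by Hermite degree \cite{Jan97}. The annihilation operator $a(h)$ is the derivative in direction $h\in\cH$. These operators commute, lower the degree by one, and satisfy $[a(h),a(h')^*]=\la h,h'\ra$. For an orthonormal basis $(h_i)$, the sum $\sum_ia(h_i)^*a(h_i)$ acts on $\cF_j$ as multiplication by $j$. Hence for any linear map $M:\R^d\to\cH$,
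\begin{equation}\label{eq:number}
\sum_{i=1}^d|a(Me_i)F|^2\le k\|M\|_{\rm op}^2|F|^2\qquad\text{for }F\in\cF_{\le k}.
\end{equation}

\subsection{Truncated couplings}\label{sec:trunc}

Call a level $M_\alpha\ge1$ \emph{admissible} if
\[
\E[J_\alpha^2;|J_\alpha|>M_\alpha]\le N^{-1}\quad\text{and}\quad\E[|J_\alpha|;|J_\alpha|>M_\alpha]\le N^{-(p(\alpha)+1)/2}.
\]
Given admissible levels, let $\Lambda_\alpha$ be the log-Laplace transform of $J_\alpha\one\{|J_\alpha|\le M_\alpha\}$. Put $r_\alpha(t)=\Lambda_\alpha(t)-t^2/2$ and $\kappa_\alpha=\Lambda_\alpha'''(0)/6$. For $|t|\le1/M_\alpha$, the exponential tilt by $t$ has density in $[e^{-2},e^2]$, so it has bounded fourth moment. For such $t$,
\begin{equation}\label{eq:cum}
|r_\alpha'(0)|\le N^{-(p(\alpha)+1)/2},\qquad|r_\alpha''(0)|\le2/N,\qquad|\Lambda_\alpha^{(j)}(t)|\le C\quad(1\le j\le4).
\end{equation}
Suppose $|z|\le\sqrt N$ and $|\phi_\alpha(z)|\le1/M_\alpha$ for all $\alpha$ in a set $\mathcal A$. Taylor's theorem and Cauchy--Schwarz give
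\begin{equation}\label{eq:taylor}
\Big|\sum_{\alpha\in\mathcal A}\big(r_\alpha(\phi_\alpha(z))-\kappa_\alpha\phi_\alpha(z)^3\big)\Big|\le C+C\sum_{\alpha\in\mathcal A}\phi_\alpha(z)^4.
\end{equation}

\section{An inequality for low-degree fields}\label{sec:fock}

This section contains our only direct use of \eqref{eq:NS}. Fix $\beta\in[0,1]$, a Hilbert space $\cH\supseteq\R^{\cI}$, a probability measure $\pi\propto e^W\rho$ with $W$ smooth, and an integer $k\ge1$. Set
\[
\eps=\big(\sqrt k+\sup|\nabla W|\big)/\sqrt N.
\]
A \emph{field} of order $j$ is a map $\Psi:S_N\to(\R^N)^{\otimes j}\otimes\cF_{\le k}$ with one weak derivative in $L^2$. Its norm is $\|\Psi\|_\pi=(\E_\pi|\Psi|^2)^{1/2}$, and we drop the subscript within this section. We call the factors $\R^N$ \emph{slots}. The operator $\sX$ contracts a slot with $\sn$. Statements about an operator that acts on a slot are meant for every choice of slot. Define
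\[
\DG_i\Psi=\nabla_i\Psi-\beta\,a(\nabla_i\phi)\Psi.
\]
The index $i$ gives $\DG\Psi$ an extra \emph{derivative slot}. In the Gaussian planted model, $\DG$ is the gradient at fixed $Y$.

\begin{proposition}\label{prop:fock}
Assume \eqref{eq:NS}. There are $c_0\in(0,1)$ and $K$, depending only on $\xi$, such that if $k\le c_0\sqrt N$ and $\eps\le c_0$, then all fields satisfy
\begin{align}
\|\sX\Psi\|&\le K\big(\|\DG\Psi\|+\eps\|\Psi\|\big),\label{eq:hardy}\\
\|\nabla\Psi\|&\le K\big(\|\DG\Psi\|+\eps\sqrt k\,\|\Psi\|\big).\label{eq:grad}
\end{align}
\end{proposition}

For $\alpha\in\cI$, let $s_\alpha\in\R^{\cI}$ be the average of the basis vector $e_\alpha$ over permutations of the tuple, and let $a_\alpha=a(s_\alpha)$. With $\sn_I=\prod_{i\in I}\sn_i$, we have
\begin{equation}\label{eq:dphi}
a(\partial_i\phi)=\sum_pp\gamma_p\sum_{I\in[N]^{p-1}}\sn_I\,a_{iI}.
\end{equation}
The operator $\sA_p$ replaces one slot by $p-1$ new slots:
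\[
(\sA_p\Psi)_I=\sqrt{p/N}\,\sum_{i=1}^Na_{iI}\Psi_i,\qquad I\in[N]^{p-1}.
\]
It does not depend on $x$, and it commutes with $\DG$. In $\sX^{p-1}\sA_p\Psi$, the contracted slots are the new ones.

\begin{lemma}[Approximate Bessel inequality]\label{lem:bessel}
We have $\|\sA_p\Psi\|^2\le(1+2pk/N)\|\Psi\|^2$ and
\[
\|\sX\Psi\|^2+\sum_p\|\sA_p\Psi\|^2\le(1+C\eps)^2\|\Psi\|^2,
\]
where all the operators act on the same slot.
\end{lemma}

A \emph{word} is a finite, possibly empty, composition of operators $\sA_p$, each acting on some slot of the current tensor. Words with more than $k$ letters vanish. So for small $c_0$, every word has norm at most $(1+2p_*k/N)^{k/2}\le2$. Let $\sT$ be $N^{-1/2}$ times the contraction of the derivative slot with another slot. It has norm at most $1$. We measure how fast $\Psi$ varies by
\[
[\Psi]=\sup\,\max\big\{k^{-1/2}\|\sO\DG\Psi\|,\ \|\sT\,\sO\DG\Psi\|\big\},\qquad\Err(\Psi)=[\Psi]+\eps\|\Psi\|.
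\]
The supremum is over words $\sO$ that do not act on the derivative slot, and over the slot used by $\sT$. We use $[\Psi]$ in place of $\|\DG\Psi\|$ because part (c) below would otherwise lose a factor $\sqrt k$.

\begin{lemma}\label{lem:err}
The functional $\Err$ has the following properties.
\begin{enumerate}
\item[(a)] $\Err(\Psi)\le2\|\DG\Psi\|+\eps\|\Psi\|$.
\item[(b)] $\Err(\sA_p\Psi)\le(1+C\eps)\Err(\Psi)$ and $\Err(\sX\Psi)\le3\Err(\Psi)$.
\item[(c)] If $F$ has order $0$, then $a^{(p)}F=(a_\alpha F)_{\alpha\in[N]^p}$ satisfies $\Err(a^{(p)}F)\le2\|\DG F\|+\eps\sqrt k\|F\|$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Integration by parts]\label{lem:ibp}
$\|\sX\Psi\|\le\sum_p\sqrt p\,\gamma_p\|\sX^{p-1}\sA_p\Psi\|+C\Err(\Psi)$.
\end{lemma}

We deduce the proposition first and prove the lemmas afterwards.

\begin{proof}[Proof of Proposition~\ref{prop:fock}]
Call $q\in(0,1]$ \emph{good} if there is a constant $C_q$, depending only on $\xi$ and $q$, such that $\|\sX\Psi\|\le\sqrt q\|\Psi\|+C_q\Err(\Psi)$ for all fields. Clearly $1$ is good. Below, $C_q$ may grow from line to line. If $q$ is good, then contracting slots one at a time and using Lemma~\ref{lem:err}(b) gives
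\begin{equation}\label{eq:tensorize}
\|\sX^j\Psi\|\le q^{j/2}\|\Psi\|+C_q\Err(\Psi),\qquad0\le j<p_*.
\end{equation}

\emph{Step 1: there are arbitrarily small good values.}
Let $q$ be good, and write $u=\|\sX\Psi\|$ and $v=(1+C\eps)\|\Psi\|$. Apply \eqref{eq:tensorize} to each $\sA_p\Psi$ in Lemma~\ref{lem:ibp}. Since $\sum_pp\gamma_p^2q^{p-1}=\xi'(q)$, Cauchy--Schwarz and Lemma~\ref{lem:bessel} give
\[
u\le\sqrt{\xi'(q)(v^2-u^2)}+C_q\Err(\Psi).
\]
Put $q'=\xi'(q)/(1+\xi'(q))$. If $u\ge\sqrt{q'}v$, the square root is at most $\sqrt{q'}v$. So in every case $u\le\sqrt{q'}v+C_q\Err(\Psi)$. As $\eps\|\Psi\|\le\Err(\Psi)$, this shows that $q'$ is good. By \eqref{eq:NS}, the continuous map $q\mapsto q'$ satisfies $q'<q$ on $(0,1]$. Its iterates from $1$ therefore tend to $0$.

\emph{Step 2: removing the term $\sqrt q\|\Psi\|$.}
Since $2\gamma_2^2=\xi''(0)<1$, we can fix a good $q$ with $\varrho=\sum_p\sqrt p\,\gamma_pq^{(p-2)/2}<1$. Let $K_*$ be the supremum of $\|\sX\Psi\|/\Err(\Psi)$ over nonzero fields of all positive orders. It is finite, being at most $1/\eps$. By \eqref{eq:tensorize} and Lemma~\ref{lem:err}(b),
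\[
\|\sX^{p-1}\sA_p\Psi\|\le q^{(p-2)/2}\|\sX\sA_p\Psi\|+C\Err(\Psi)\le\big(q^{(p-2)/2}(1+C\eps)K_*+C\big)\Err(\Psi).
\]
Lemma~\ref{lem:ibp} now gives $K_*\le\varrho(1+C\eps)K_*+C$. So $K_*\le C$ when $c_0$ is small, and \eqref{eq:hardy} follows from Lemma~\ref{lem:err}(a).

\emph{Step 3: the gradient bound.}
By summing over components, it suffices to prove \eqref{eq:grad} for a field $F$ of order $0$. The vector $(a(\nabla_i\phi)F)_i$ is the tangential projection of $(a(\partial_i\phi)F)_i$. Thus \eqref{eq:dphi} gives
\[
\|\nabla F-\DG F\|\le\sum_pp\gamma_p\|\sX^{p-1}a^{(p)}F\|\le K_*\sum_pp\gamma_p\Err(a^{(p)}F).
\]
Lemma~\ref{lem:err}(c) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Fix $x$. The other slots play no role, so take $\Psi$ of order $1$. Let $U,V$ be tensors of orders $p-1,p'-1$ with entries in $\cF_{\le k-1}$. The commutation relation gives
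\[
\la\sA_p^*U,\sA_{p'}^*V\ra=\frac{\sqrt{pp'}}N\sum_{i,I,I'}\Big(\la s_{iI},s_{iI'}\ra\la U_I,V_{I'}\ra+\la a_{iI'}U_I,a_{iI}V_{I'}\ra\Big).
\]
The first part vanishes if $p\ne p'$. If $p=p'$, it equals $\frac{N+p-1}N\la U,\mathrm{Sym}_{p-1}V\ra$, because the partial trace of the symmetrizer $\mathrm{Sym}_p$ is $\frac{N+p-1}p\mathrm{Sym}_{p-1}$. By Cauchy--Schwarz and \eqref{eq:number}, the second part is at most $\sqrt{pp'}(k/N)|U||V|$ in absolute value. This proves the first claim.

Also $\sX\sX^*=1$, and $\|\sA_p\sX^*\|_{\rm op}\le\sqrt{pk/N}$ by \eqref{eq:number}. So the column operator $\mathsf V=(\sX,\sA_2,\dots,\sA_{p_*})$ has $\|\mathsf V\mathsf V^*\|_{\rm op}\le1+C\eps$. This is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
Part (a) holds because words have norm at most $2$.

For (b), $\sO\sA_p$ is again a word, so $[\sA_p\Psi]\le[\Psi]$, and Lemma~\ref{lem:bessel} bounds $\|\sA_p\Psi\|$. The differential of $\sn$ has norm $N^{-1/2}$, so
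\begin{equation}\label{eq:commX}
\|\DG\sX\Psi-\sX\DG\Psi\|\le N^{-1/2}\|\Psi\|.
\end{equation}
The operator $\sX$ has norm $1$ and commutes with words and traces on the other slots. Hence $[\sX\Psi]\le[\Psi]+2N^{-1/2}\|\Psi\|$, which gives (b).

For (c), put $w=\DG F$, so that $\DG a^{(p)}F=a^{(p)}w$. By \eqref{eq:number}, $\|a^{(p)}F\|\le\sqrt k\|F\|$ and $k^{-1/2}\|\sO a^{(p)}w\|\le2\|w\|$. It remains to bound $\sT\,\sO a^{(p)}w$.

This is a product of tensors $a^{(p_v)}$, namely $a^{(p)}$ and one tensor for each letter of $\sO$, contracted along the edges of a tree. One more index is contracted with the index of $w$, and all other indices are free. The scalar prefactor is $p^{-1/2}\prod_v\sqrt{p_v/N}$. The tensors are symmetric and their entries commute. We may therefore build the same tree starting from the vertex adjacent to $w$. Up to the order of the free slots, this writes the expression as $p^{-1/2}\sO'w$, where $\sO'$ is a word that begins on the slot of $w$. Its norm is at most $2\|w\|$.
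\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
Let $f=\sX\Psi$, abbreviate $\Err=\Err(\Psi)$, and let $\Sigma$ be the sum over $p$ in the statement. Since $\Delta x_i=-\frac{N-1}Nx_i$, every function $g$ satisfies $\frac{N-1}N\E_\pi[x_ig]=\E_\pi[\nabla_ig+g\nabla_iW]$. Take $g=\la f,\Psi_i\ra$ and sum over $i$:
\[
\frac{N-1}N\|f\|^2=\frac1{\sqrt N}\sum_i\E_\pi\Big[\la\nabla_if,\Psi_i\ra+\la f,\nabla_i\Psi_i\ra+\nabla_iW\,\la f,\Psi_i\ra\Big].
\]
By \eqref{eq:number} and \eqref{eq:commX}, $\|\nabla f\|\le\sqrt k\,[\Psi]+C\sqrt k\|f\|+N^{-1/2}\|\Psi\|$. So the first term contributes at most $(\Err+C\|f\|)\Err$. The third contributes at most $\|f\|\Err$. For the second, $\nabla_i\phi=\partial_i\phi-\sn_i\partial_{\sn}\phi$ and \eqref{eq:dphi} give
\[
\frac1{\sqrt N}\sum_i\nabla_i\Psi_i=\sT\,\DG\Psi+\beta\sum_p\sqrt p\,\gamma_p\sX^{p-1}\sA_p\Psi-\frac\beta{\sqrt N}a(\partial_{\sn}\phi)f.
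\]
The right side has norm at most $\Sigma+C\Err$. Finally $\|f\|^2/N\le\Err^2$. Altogether $\|f\|^2\le\|f\|(\Sigma+C\Err)+2\Err^2$, which implies the lemma.
\end{proof}

\section{Weak Poincar\'e inequalities in the planted model}\label{sec:planted}

In this section we assume \eqref{eq:NS} and \eqref{eq:mom}, but not \eqref{eq:tail}. All bounds are uniform in $\beta\in[0,1]$.

\subsection{The truncated planted model}

Fix $\zeta>0$ sufficiently small in terms of $\eta$ and $p_*$, and set
\[
L=N^\zeta,\qquad k=2\lfloor L/2\rfloor,\qquad\Omega=\{x\in S_N:\|x\|_\infty\le L\},\qquad M_\alpha=N^{(p(\alpha)-1)/2}L^{-p(\alpha)-2}.
\]
Then $BM_\alpha^{-4-\eta}\le N^{-p(\alpha)-\eta/4}$. By Markov's inequality these levels are admissible, and the variables $Y_\alpha=J_\alpha\one\{|J_\alpha|\le M_\alpha\}$ satisfy $\Pr(Y\ne J)\le p_*N^{-\eta/4}$. Let $\bP=\bigotimes_\alpha\bP_\alpha$ be the law of $Y$.

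Choose a smooth odd function $\tau$ that is the identity on $[-L,L]$, with $|\tau|\le2L$, $0\le\tau'\le1$, and $|\tau''|\le1$. Apply it to vectors coordinatewise, and put $\theta(x)=\beta\phi(\tau(x))$. Then
\begin{equation}\label{eq:theta}
|\theta_\alpha|\le CL^2/\sqrt N,\qquad M_\alpha|\theta_\alpha|\le CL^{-2}.
\end{equation}
Let $\tilde\mu_\beta$ be the Gibbs measure of $\tilde H_\beta(x)=\la Y,\theta(x)\ra-\frac12|\theta(x)|^2$. When $Y=J$, we have $\tilde H_\beta=\beta H-N\beta^2\xi(1)/2$ on $\Omega$. The \emph{planted model} is the probability measure
\[
\bQ_\beta(dx,dY)\propto e^{\tilde H_\beta(x)}\rho(dx)\,\bP(dY).
\]
We often omit the subscript $\beta$. Under $\bQ$, the law of $x$ given $Y$ is $\tilde\mu_\beta$, and we write $\la F\ra=\E_{\bQ}[F\mid Y]$. Given $x$, the $Y_\alpha$ are independent, with densities $\ell_\alpha(x;y)=e^{\theta_\alpha y-\Lambda_\alpha(\theta_\alpha)}$ relative to $\bP_\alpha$. The marginal of $x$ is
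\[
\pi_\beta\propto e^{W_\beta}\rho,\qquad W_\beta=\sum_\alpha r_\alpha(\theta_\alpha).
\]
The following routine estimates are proved in Appendix~\ref{app:prior}.

\begin{lemma}\label{lem:prior}
The marginal $\pi_\beta$ has the following properties.
\begin{enumerate}
\item[(a)] $|\nabla W_\beta|+|\nabla\partial_\beta W_\beta|\le CL^2$. The Riemannian Hessian of $W_\beta$ has norm $o(1)$, so Fact~\ref{fact:BE} applies.
\item[(b)] $\pi_\beta(|x_i|\ge t)\le Ce^{-ct^2}$ for all $i$ and $t\ge0$. In particular $\pi_\beta(\Omega^c)\le e^{-cL^2}$.
\item[(c)] $-C\le\log\E_\rho e^{W_1}\le CL^2\sqrt N$.
\end{enumerate}
\end{lemma}

\subsection{Functions of low degree}

Write $\|\cdot\|$ for the norm of $L^2(\bQ)$, and $D$ for the spherical gradient in $x$ at fixed $Y$. Functions $F(x,Y)$ may be tensor-valued, and we assume $F,DF\in L^2(\bQ)$. Let $F_j$ be the part of degree $j$ in the Efron--Stein decomposition of $F(x,\cdot)$ under the product measure $\bQ(\cdot\mid x)$. These parts are orthogonal. Let $\cN$ be the operator that multiplies $F_j$ by $j$.

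We now place this structure inside a Fock space. Let $\cH=\bigoplus_\alpha L^2_0(\bP_\alpha)$, where $L_0^2$ denotes the functions of mean zero. Embed $\R^{\cI}$ in $\cH$ by identifying $e_\alpha$ with $Y_\alpha$, centered and scaled to variance $1$. For $h_\alpha\in L_0^2(\bP_\alpha)$, the rule
\[
\prod_{\alpha\in S}h_\alpha(Y_\alpha)\ \longmapsto\ \prod_{\alpha\in S}a(h_\alpha)^*1
\]
identifies $L^2(\bP)$ isometrically with a subspace of $\cF$. This subspace is invariant under annihilation operators, since $a(g)$ deletes one factor $h_\alpha$ at a time and multiplies by $\la g_\alpha,h_\alpha\ra$. Define
\[
\Phi(x)=(\ell_\alpha(x;\cdot)-1)_\alpha\in\cH,\qquad\hat F(x)=e^{a(\Phi(x))}F(x,\cdot).
\]
The exponential is a finite sum on $L^2(\bP)$ and is smooth in $x$. Its inverse sends $\prod_Sh_\alpha$ to $\prod_S(h_\alpha-\E_{\bQ}[h_\alpha\mid x])$. Hence $F_j$ corresponds to the part of $\hat F$ in $\cF_j$.

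By \eqref{eq:theta}, $|\ell_\alpha-1|\le CL^{-2}$. So variances under $\bP_\alpha$ and under its tilt agree within a factor $1\pm CL^{-2}$. Taking tensor products of at most $k\le L$ such comparisons gives
\begin{equation}\label{eq:equiv}
\tfrac12\|F\|\le\|\hat F\|_\pi\le2\|F\|\qquad\text{if $F$ has degree at most }k.
\end{equation}
Differentiating the definition of $\hat F$ gives
\begin{equation}\label{eq:Dhat}
\widehat{DF}=\nabla\hat F-a(\nabla\Phi)\hat F.
\end{equation}
Let $\Dd$ be the part of $D$ given by the second term. Then $\Dd$ lowers the degree by one, and $D-\Dd$ preserves it.

\begin{proposition}[Low-degree Poincar\'e inequality]\label{prop:low}
Let $F$ have degree at most $k$.
\begin{enumerate}
\item[(a)] $\|\Dd F\|\le C\sqrt k\|F\|$ and $\|\Dd F\|\le C(\|DF\|+\|F\|)$.
\item[(b)] If $F$ is tensor-valued, then $\|\sX F\|\le C(\|DF\|+N^{-1/4}\|F\|)$.
\item[(c)] There is a function $G$ of $Y$ alone, of degree at most $k$, with $\|F-G\|\le C\|DF\|$.
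\end{enumerate}
\end{proposition}

\begin{proof}
We compare \eqref{eq:Dhat} with $\DG\hat F$. Consider the curve $t\mapsto e^{ty-\Lambda_\alpha(t)}$ in $L^2(\bP_\alpha)$. By \eqref{eq:cum}, its velocity at $0$ is within $C/N$ of $e_\alpha$. Since fourth moments are bounded, its acceleration is bounded for $|t|\le1/M_\alpha$. Therefore $\|d\Phi-d\theta\|_{\rm op}\le CL^2/\sqrt N$. In particular $\|d\Phi\|_{\rm op}\le C$, and the first bound in (a) follows from \eqref{eq:number}. Since $d\theta=\beta\,d\phi$ on $\Omega$, we also get
\[
\|\DG\hat F-\widehat{DF}\|_\pi\le C\sqrt k\,\big(L^2N^{-1/2}\|\hat F\|_\pi+\|\one_{\Omega^c}\hat F\|_\pi\big).
\]
The variational formula for entropy, together with Fact~\ref{fact:BE} for $g=|\hat F|$, gives
\[
t\|\one_{\Omega^c}\hat F\|_\pi^2\le4\|\nabla\hat F\|_\pi^2+e^t\pi(\Omega^c)\|\hat F\|_\pi^2\qquad(t>0).
\]
Take $t$ to be a small multiple of $L^2$. By Lemma~\ref{lem:prior}(b) and \eqref{eq:equiv},
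\[
\|\DG\hat F\|_\pi\le2\|DF\|+CL^{-1/2}\|\nabla\hat F\|_\pi+N^{-1/4}\|F\|.
\]
Proposition~\ref{prop:fock} applies with $\eps\le CL^2/\sqrt N$. Insert the last display into \eqref{eq:grad} and \eqref{eq:hardy}, and absorb the term $CL^{-1/2}\|\nabla\hat F\|_\pi$. The result is
\begin{equation}\label{eq:key}
\|\nabla\hat F\|_\pi+\|\sX\hat F\|_\pi\le C\big(\|DF\|+N^{-1/4}\|F\|\big).
\end{equation}
This proves (b). With \eqref{eq:Dhat}, it also proves the rest of (a).

For (c), consider the map $G\mapsto\E_\pi\hat G=\E_\pi e^{a(\Phi)}G$ on functions of $Y$ of degree at most $k$. It is the identity plus an operator that strictly lowers the degree, so it is invertible. Choose $G$ with $\E_\pi\hat G=\E_\pi\hat F$. The Poincar\'e inequality for $\pi$, followed by \eqref{eq:key} for $F-G$, gives
\[
\|F-G\|\le C\|\nabla(\hat F-\hat G)\|_\pi\le C\|DF\|+CN^{-1/4}\|F-G\|.
\]
The last term can be absorbed on the left.
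\end{proof}

For general functions, this yields a weak Poincar\'e inequality whose error term is the mass at high degree.

\begin{corollary}\label{cor:weak}
Every $F$ satisfies $\|\Dd F_{\le k/2}\|\le C(\|DF\|+\|F\|)$. Moreover, there is a function $G$ of $Y$ alone, of degree at most $k$, such that
\[
\|F-\la F\ra\|\le\|F-G\|\le C\big(\|DF\|+\|F_{>k/2}\|\big).
\]
\end{corollary}

\begin{proof}
Let $\chi$ equal $1$ on $[0,k/2]$, vanish on $[k,\infty)$, and be linear in between. Put $F'=\chi(\cN)F$. Then
\[
DF'=\chi(\cN)DF-\frac2k\sum_{k/2<j\le k}\Dd F_j,
\]
so $\|DF'\|\le\|DF\|+C\|F_{>k/2}\|$. Also $\|F-F'\|\le\|F_{>k/2}\|$ and $\|\Dd F_{\le k/2}\|\le\|\Dd F'\|$. Now apply Proposition~\ref{prop:low} to $F'$.
\end{proof}

\subsection{Mixing from a low-degree start}

Let $P_t$ be the Langevin semigroup of $\tilde H_\beta$, acting on $x$ at fixed $Y$. It is self-adjoint on $L^2(\bQ)$, with Dirichlet form $\|DF\|^2$.

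\begin{lemma}\label{lem:mix}
If $\|e^{\cN}F\|\le1$, then $\|P_tF-\la F\ra\|\le C(e^{-ct}+e^{-ck})$ for all $t\ge0$. Moreover, some function $G$ of $Y$ alone, of degree at most $k$, has $\|\la F\ra-G\|\le Ce^{-ck}$.
\end{lemma}

\begin{proof}
For a small constant $\vartheta\in(0,1)$, let $\omega=e^{\vartheta\min(\cN,k/2)}$ and $U=\omega P_tF$. Since $D-\Dd$ commutes with $\omega$,
\[
\omega^{\mp1}D\omega^{\pm1}U=DU+(e^{\pm\vartheta}-1)\Dd U_{\le k/2}.
\]
By Corollary~\ref{cor:weak}, the last term has norm at most $C\vartheta(\|DU\|+\|U\|)$. For small $\vartheta$ it follows that
\[
\frac d{dt}\|U\|^2=-2\,\E_{\bQ}\la\omega^{-1}D\omega U,\ \omega D\omega^{-1}U\ra\le-2\|DU\|^2+C\vartheta(\|DU\|+\|U\|)^2\le\|U\|^2.
\]
Thus $\|U\|^2\le e^t$. Put $t_0=\vartheta k/2$. For $t\le t_0$ we obtain $\|(P_tF)_{>k/2}\|^2\le e^{t-\vartheta k}\le e^{-t_0}$.

The function $v(t)=\|P_tF-\la F\ra\|^2$ has derivative $-2\|DP_tF\|^2$. By Corollary~\ref{cor:weak}, $v'\le-cv+Ce^{-t_0}$ on $[0,t_0]$. Since $v(0)\le1$ and $v$ is nonincreasing, the first claim follows.

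For the second, the mean value theorem gives a time $t\in[t_0/2,t_0]$ with $\|DP_tF\|^2\le v(t_0/2)/t_0\le Ce^{-ck}$. Let $G$ be given by Corollary~\ref{cor:weak} for $P_tF$. Then $\|\la F\ra-G\|=\|\la P_tF-G\ra\|\le Ce^{-ck}$.
\end{proof}

\subsection{Contiguity}

To return from $\bQ$ to $\bP$, we need a lower bound on the density $\cL(Y)$ of the $Y$-marginal of $\bQ$ with respect to $\bP$. We obtain it from an overlap estimate.

\begin{lemma}\label{lem:overlap}
$\sum_\alpha\E_{\bQ}\big[\la\theta_\alpha\ra^2+\theta_\alpha^4\big]\le C$.
\end{lemma}

\begin{proof}
Let $V=\la\sn\otimes\sn\ra$. The function $\sn\otimes\sn$ has degree $0$ and norm $1$. So Lemma~\ref{lem:mix} gives a matrix-valued $G(Y)$ of degree at most $k$ with $\|V-G\|\le Ce^{-ck}$. We have $DG=0$ and $\|D\sX G\|\le N^{-1/2}\|G\|$. Two applications of Proposition~\ref{prop:low}(b) give $\|\sX^2G\|\le CN^{-1/2}\|G\|$. Therefore
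\[
\|V\|^2=\E_{\bQ}\,\sX^2V\le CN^{-1/2}\|V\|+Ce^{-ck},
\]
and $\|V\|^2\le C/N$.

Since $|\xi(q)|\le\xi(1)q^2$ on $[-1,1]$, averaging over two independent samples from $\tilde\mu_\beta$ gives $|\la\phi\ra|^2\le N\xi(1)|V|^2$. Hence $\E_{\bQ}|\la\theta\ra|^2\le CN\|V\|^2+CN\pi(\Omega^c)\le C$. Finally, Lemma~\ref{lem:prior}(b) gives $\sum_\alpha\E_\pi\theta_\alpha^4\le C\sum_pN^{p}N^{-2(p-1)}\le C$.
\end{proof}

\begin{proposition}\label{prop:contig}
For $s\ge0$, $\bP(\cL\le e^{-s})\le Ce^{-s}$. Consequently, every function $\psi(Y)\in[0,1]$ satisfies $\E_{\bP}\psi\le C(\E_{\bQ}\psi)^{1/2}$.
\end{proposition}

\begin{proof}
The function $f=\log\cL$ is convex on $\R^{\cI}$, with $\partial_\alpha f=\la\theta_\alpha\ra$. We may assume $\bP(f\le-s)>0$. Put $\bP'=\bP(\cdot\mid f\le-s)$. The relative entropies of $\cL\bP$ and $\bP'$ with respect to $\bP$ are
\[
h=\E_{\bQ}f,\qquad h'=-\log\bP(f\le-s).
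\]

Order $\cI$, and sample $(x,Y)\sim\bQ$. Then generate $Y'\sim\bP'$ one coordinate at a time, as follows. Let $g_\alpha$ be the density of $Y_\alpha$ given $Y_{<\alpha}$, and $g'_\alpha$ the density of $Y'_\alpha$ given $Y'_{<\alpha}$, both relative to $\bP_\alpha$. Produce $Y'_\alpha$ from $Y_\alpha$ by the maximal coupling of these densities, using fresh randomness.

Let $d_\alpha$ be the distance between $\sqrt{g_\alpha}$ and $\sqrt{g'_\alpha}$ in $L^2(\bP_\alpha)$. The inequality $\int(\sqrt g-1)^2\le\int g\log g$ and the chain rule for entropy give $\sum_\alpha\E d_\alpha^2\le2(h+h')$. By convexity, and because $Y'_\alpha$ depends only on $Y_{\le\alpha}$ and the auxiliary randomness,
\begin{equation}\label{eq:marton}
h+s\le\E[f(Y)-f(Y')]\le\sum_\alpha\E\big[\E[\theta_\alpha\mid Y_{\le\alpha}]\,(Y_\alpha-Y'_\alpha)\big].
\end{equation}

Set $b_\alpha=\E[\theta_\alpha\mid Y_{<\alpha}]$ and $v_\alpha=\E[\theta_\alpha^2\mid Y_{<\alpha}]$. We have $g_\alpha\in[\frac12,2]$ and $|\ell_\alpha-1|\le C|\theta_\alpha|(1+|y|)$. So Bayes' rule gives
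\[
\big|\E[\theta_\alpha\mid Y_{\le\alpha}]\big|\le C\big(|b_\alpha|+v_\alpha(1+|Y_\alpha|)\big).
\]
Next, $|g-g'|\le2\sqrt g\,|\sqrt g-\sqrt{g'}|+(\sqrt g-\sqrt{g'})^2$. With the fourth moment bound, this gives for $j=1,2$
\[
\E\big[|Y_\alpha|^{j-1}|Y_\alpha-Y'_\alpha|\ \big|\ Y_{<\alpha},Y'_{<\alpha}\big]\le2\int|y|^j|g_\alpha-g'_\alpha|\,d\bP_\alpha\le Cd_\alpha+2M_\alpha^jd_\alpha^2.
\]
By \eqref{eq:theta}, $M_\alpha|b_\alpha|+M_\alpha^2v_\alpha\le CL^{-2}$. So the $\alpha$th term of \eqref{eq:marton} is at most
\[
C\,\E[(|b_\alpha|+v_\alpha)d_\alpha]+CL^{-2}\E d_\alpha^2\le C\,\E[b_\alpha^2+v_\alpha^2]+\tfrac12\E d_\alpha^2.
\]
Summing, Jensen's inequality and Lemma~\ref{lem:overlap} give $h+s\le C+h+h'$. Thus $h'\ge s-C$, which is the first claim. The second follows by optimizing $s$ in $\E_{\bP}\psi\le e^s\E_{\bQ}\psi+Ce^{-s}$.
\end{proof}

\section{Sampling from spherical models with general disorder}\label{sec:sampling}

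Theorems~\ref{thm:main} and~\ref{thm:iff} follow from two propositions. The first identifies the output of annealing, and the second bounds the weight that it misses.

\begin{proposition}\label{prop:cube}
Assume \eqref{eq:NS} and \eqref{eq:mom}. For $m\ge\sqrt N$ and $T\le e^L$,
\[
\E\big[\one\{Y=J\}\,\dtv\big(\nu_{m,T},\mu_H(\cdot\mid\Omega)\big)\big]\le Cm\big(e^{-cT}+e^{-cL}\big).
\]
Moreover, with probability at least $\Pr(Y=J)-Ce^{-L}$,
\begin{equation}\label{eq:Zcube}
e^{N\xi(1)/2-2L}\le\int_\Omega e^H\,d\rho\le e^{N\xi(1)/2+N}.
\end{equation}
\end{proposition}

\begin{proposition}[Proved in Section~\ref{sec:deloc}]\label{prop:deloc}
Assume \eqref{eq:mom} and \eqref{eq:tail}. With probability $1-o(1)$,
\[
\int_{\Omega^c}e^H\,d\rho\le e^{N\xi(1)/2-cL^2}.
\]
For uniformly subexponential couplings, the probability is at least $1-e^{-N^c}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
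Let $\mathcal G_N$ be the event that $Y=J$ and that \eqref{eq:Zcube} and the bound of Proposition~\ref{prop:deloc} hold. On this event, $\dtv(\mu_H,\mu_H(\cdot\mid\Omega))=\mu_H(\Omega^c)\le e^{2L-cL^2}$. Now apply Proposition~\ref{prop:cube} and recall that $L=N^\zeta$. For subexponential couplings, a union bound gives $\Pr(Y\ne J)\le e^{-N^c}$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If $t^{2p_*}\Pr(|J|>t)\to0$, then \eqref{eq:tail} holds and Theorem~\ref{thm:main} applies.

Otherwise, write $p=p_*$. There are $a>0$ and $t_j\to\infty$ with $\Pr(|J|>t_j)\ge at_j^{-2p}$. Fix a large constant $R$, and work along the sequence $N=\lfloor(t_j/2R)^2\rfloor$. For a set $I\subseteq[N]$ of size $p$, let $J_I$ be the sum of the $p!$ couplings indexed by orderings of $I$. For large $j$,
\[
\Pr(|J_I|\ge R\sqrt N)\ge\tfrac12\Pr(|J|>t_j)\ge c(a,R)N^{-p}.
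\]
The $\binom Np$ variables $J_I$ are independent. So with probability bounded away from zero, some $I$ has $|J_I|\ge R\sqrt N$. Take the first such $I$. Let $\rho_I$ be $\rho$ conditioned on the event
\[
x_i^2\ge N/(2p)\ \text{ for all }i\in I,\qquad J_I\prod_{i\in I}x_i>0,
\]
which has $\rho$-measure at least $e^{-CN}$.

By sign symmetry, the only monomials of $H$ with nonzero mean under $\rho_I$ are the even ones and $\prod_{i\in I}x_i$. The latter contributes at least $\gamma_p(2p)^{-p/2}RN$ to $\E_{\rho_I}H$. The even couplings are independent of $\rho_I$. By \eqref{eq:phi} and Markov's inequality, they contribute $o(N)$ with probability $1-o(1)$. Jensen's inequality then gives
\[
\log\int e^Hd\rho\ge\E_{\rho_I}H-CN\ge(cR-C)N.
\]
For large $R$, comparison with \eqref{eq:Zcube} shows that $\mu_H(\Omega)\le e^{-N}$ with probability bounded away from zero along our sequence. On the other hand, $\nu_{m,T}(\Omega)\to1$ in probability by Proposition~\ref{prop:cube}.
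\end{proof}

\subsection{Analysis of the annealing stages}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Fix a stage $j$, and let $\beta=j/m$ and $\beta'=(j-1)/m$. Primes refer to $\beta'$, while norms and degrees refer to $\bQ_\beta$. The likelihood ratio is
\[
F=\frac{d\bQ_{\beta'}}{d\bQ_\beta}=\frac{d\pi'}{d\pi}(x)\prod_\alpha\frac{\ell'_\alpha}{\ell_\alpha}(x;Y_\alpha).
\]
Given $x$, the factors $\ell'_\alpha/\ell_\alpha$ are independent with mean $1$. By \eqref{eq:cum}, their variances are
\[
\exp\big(\Lambda_\alpha(2\theta'_\alpha-\theta_\alpha)-2\Lambda_\alpha(\theta'_\alpha)+\Lambda_\alpha(\theta_\alpha)\big)-1\le C(\theta'_\alpha-\theta_\alpha)^2.
\]
These sum to at most $CN/m^2\le C$. By Lemma~\ref{lem:prior}(a), $W_{\beta'}-W_\beta$ is $1$-Lipschitz. So $\E_\pi(d\pi'/d\pi)^2\le C$ by Fact~\ref{fact:BE}. Expanding the product gives
\begin{equation}\label{eq:warm}
\|e^{\cN}F\|^2=\E_\pi\Big[\Big(\frac{d\pi'}{d\pi}\Big)^2\prod_\alpha\Big(1+e^2\Var\big(\ell'_\alpha/\ell_\alpha\mid x\big)\Big)\Big]\le C.
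\end{equation}
Now $\la F\ra$ is the likelihood ratio of the $Y$-marginals, and $d\tilde\mu_{\beta'}/d\tilde\mu_\beta=F/\la F\ra$. Reversibility and Lemma~\ref{lem:mix} give
\begin{equation}\label{eq:stage}
\E_{\bQ_{\beta'}}\dtv(\tilde\mu_{\beta'}P_T,\tilde\mu_\beta)=\tfrac12\E_{\bQ_\beta}\big|P_TF-\la F\ra\big|\le C(e^{-cT}+e^{-ck}).
\end{equation}

Next we remove the cutoff $\tau$. Let $\mathsf K_j$ be the time-$T$ Langevin kernel of $\beta\la Y,\phi\ra$. This diffusion can be coupled with the diffusion $X_t$ of $\tilde H_\beta$ so that they agree until the first time $\sigma$ with $\|X_\sigma\|_\infty\ge L$.

Let $\psi(x)=\sum_i\psi_0(x_i/L)$, where $\psi_0\ge0$ is smooth, vanishes on $[-\frac12,\frac12]$, and equals $1$ outside $(-1,1)$. The $Y_\alpha$ are polynomially bounded. So $\psi$ and its image under the generator are bounded by $N^C\one\{\|x\|_\infty\ge L/2\}$. Under the stationary start $\bQ_\beta$, Dynkin's formula and Lemma~\ref{lem:prior}(b) give
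\[
\Pr(\sigma\le T)\le\E\psi(X_{\sigma\wedge T})\le(1+T)N^C\,\pi(\|x\|_\infty\ge L/2)\le e^{-cL^2}.
\]
By Cauchy--Schwarz and $\|F\|\le C$, a bound of the same form holds under the start $\bQ_{\beta'}$. So \eqref{eq:stage} holds with $\mathsf K_j$ in place of $P_T$. Proposition~\ref{prop:contig} then gives
\[
\E_{\bP}\,\dtv(\tilde\mu_{\beta'}\mathsf K_j,\tilde\mu_\beta)\le C(e^{-cT}+e^{-cL}).
\]
We have $\tilde\mu_0=\rho$, and Markov kernels contract total variation. Summing over the stages,
\[
\E_{\bP}\,\dtv(\rho\,\mathsf K_1\cdots\mathsf K_m,\tilde\mu_1)\le Cm(e^{-cT}+e^{-cL}).
\]
Proposition~\ref{prop:contig} also gives $\E_{\bP}\,\tilde\mu_1(\Omega^c)\le C\pi_1(\Omega^c)^{1/2}\le e^{-cL^2}$. When $Y=J$, we have $\nu_{m,T}=\rho\,\mathsf K_1\cdots\mathsf K_m$ and $\tilde\mu_1(\cdot\mid\Omega)=\mu_H(\cdot\mid\Omega)$. This proves the first claim.

For the second, take $\beta=1$. When $Y=J$,
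\[
\int_\Omega e^Hd\rho=e^{N\xi(1)/2}\cdot\E_\rho e^{W_1}\cdot\cL(Y)\cdot\tilde\mu_1(\Omega).
\]
By Proposition~\ref{prop:contig} and Markov's inequality, $|\log\cL|\le L$ and $\tilde\mu_1(\Omega)\ge\frac12$ except with probability $Ce^{-L}$. Lemma~\ref{lem:prior}(c) gives \eqref{eq:Zcube}.
\end{proof}

\subsection{Gaussian couplings}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We repeat the argument with $Y=J$, $\tau(t)=t$, and $\Omega=S_N$. Then $W=0$, and under $\bQ$ we have $Y=\beta\phi(x)+g$, with $g$ standard Gaussian and independent of $x\sim\rho$. Take $\cH=\R^{\cI}$, and let degree mean Hermite degree in $g$. The map $\hat F(x)=F(x,\beta\phi(x)+\cdot)$ is an isometry. It equals $e^{a(\beta\phi)}F$ on polynomials, and $\widehat{DF}=\DG\hat F$.

Let $k$ be the largest even integer below $c_1\sqrt N$, where $c_1=\min(c_0,1/(4K))$. Then $\eps\le N^{-1/4}$ and $\eps\sqrt k\le c_1$. Parts (a) and (b) of Proposition~\ref{prop:low} follow at once from \eqref{eq:number} and Proposition~\ref{prop:fock}. The proof of (c) now ends with $\|F-G\|\le\sqrt2K(\|DF\|+c_1\|F-G\|)$, and the last term is again absorbed.

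Corollary~\ref{cor:weak} and Lemmas~\ref{lem:mix} and~\ref{lem:overlap} follow as before. The multipliers $\chi(\cN)$ and $\omega^{\pm1}$ used there preserve the domain of $D$, since each differs from a scalar by finitely many Hermite projections.

In Proposition~\ref{prop:contig}, couple $Y$ and $Y'$ optimally for quadratic cost. Talagrand's inequality \cite{Tal96} says that the squared Wasserstein distance from any $\nu$ to the standard Gaussian $\bP$ is at most $2\KL(\nu\|\bP)$. Together with convexity and Lemma~\ref{lem:overlap}, it gives
\[
h+s\le\big(\E_{\bQ}|\la\theta\ra|^2\big)^{1/2}\big(\sqrt{2h}+\sqrt{2h'}\big)\le C+h+h',
\]
as required. Finally, \eqref{eq:warm} becomes $\|e^{\cN}F\|^2=\exp(e^2N\xi(1)/m^2)\le C$. So \eqref{eq:stage} holds with $k\asymp\sqrt N$. Transfer it to $\bP$ and sum over the stages.
\end{proof}

\section{Delocalization of the Gibbs measure}\label{sec:deloc}

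We prove Proposition~\ref{prop:deloc}. A direct first moment bound fails, because a configuration with large coordinates gains too much from atypical couplings. We therefore control the couplings within and adjacent to those coordinates uniformly, and average only over the others.

Fix a small constant $\delta>0$. Constants $C$ in this section do not depend on $\delta$. Let $\lambda=L^{1/8}$. For $x\in S_N$, write
\[
S(x)=\{i:|x_i|>\lambda\},\qquad u=x_{S(x)},\qquad y=x-u,\qquad q=|u|^2/N.
\]
Note that $|S(x)|\le N/\lambda^2$.

Let $M_*=\sqrt N\lambda^{-3}$, and let $\bar H$ be the Hamiltonian with couplings $\bar J_\alpha=J_\alpha\one\{|J_\alpha|\le M_*\}$. This level is admissible. For $p=2$, it exceeds the level used in Section~\ref{sec:planted}. For $p\ge3$, \eqref{eq:tail} gives $\E[|J_\alpha|^j;|J_\alpha|>M_*]\le CM_*^{j-2p}$ for $j=1,2$. In this section, $r_\alpha$ and $\kappa_\alpha$ refer to the level $M_*$.

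\begin{lemma}\label{lem:huge}
With probability $1-o(1)$, $|H(x)-\bar H(x)|\le\delta|u|^2+1$ for all $x\in S_N$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
For $S\subseteq[N]$ and $u\in\R^S$, let $h_u=(\partial_j\bar H(u))_{j\notin S}$. Let $\mathcal E_S$ be the event that for all $u\in\R^S$ with $|u|^2=qN\le N$,
\[
|\bar H(u)|\le\delta|u|^2\qquad\text{and}\qquad|h_u|^2\le N\xi'(q)+\delta|u|^2.
\]
With probability at least $1-e^{-N^c}$, the event $\mathcal E_S$ holds for all $S$ with $|S|\le N/\lambda^2$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:deloc}]
Let $\mathcal E$ be the event that the conclusions of both lemmas hold. Fix $x$, and let $S=S(x)$. Let $\mathcal A$ be the set of tuples with at least two entries outside $S$, counted with multiplicity. Then
\[
\bar H(x)=\bar H(u)+\la h_u,y\ra+\sum_{\alpha\in\mathcal A}\bar J_\alpha\phi_\alpha(x).
\]
The couplings in $\mathcal A$ are independent of $\mathcal E_S$ and of the first two terms. For $\alpha\in\mathcal A$, we have $|\phi_\alpha(x)|\le C\lambda^2/\sqrt N\le1/M_*$. Also
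\[
\sum_{\alpha\in\mathcal A}\phi_\alpha(x)^2=N\big(\xi(1)-\xi(q)-(1-q)\xi'(q)\big).
\]
Put $\Gamma(y)=\sum_\alpha\kappa_\alpha\phi_\alpha(y)^3$. By \eqref{eq:taylor}, with \eqref{eq:phi} for the cubic terms that meet $S$,
\[
\sum_{\alpha\in\mathcal A}r_\alpha(\phi_\alpha(x))\le\Gamma(y)+\delta|u|^2+C\lambda^4.
\]
Averaging over the couplings in $\mathcal A$ gives
\begin{equation}\label{eq:first}
\E[\one_{\mathcal E}e^{H(x)}]\le e^{N\xi(1)/2+C\lambda^4}\,e^{\Gamma(y)}\,\E[\one_{\mathcal E_S}e^{\Xi}],\qquad\Xi=\la h_u,y\ra-\tfrac N2(1-q)\xi'(q)+3\delta|u|^2.
\end{equation}
We will integrate over $x\in\Omega^c$, separating $\Gamma$ from $\Xi$ by H\"older's inequality.

For $\Gamma$, condition on the absolute values $|x_i|$, so that the signs are independent and uniform. Only even tuples contribute to the conditional mean of $\Gamma(y)$, which is therefore at most $1$ by \eqref{eq:phi}. Flipping one sign changes $\Gamma(y)$ by at most $C\lambda^4/\sqrt N$. Since $\lambda^8=L$, the bounded differences inequality gives
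\begin{equation}\label{eq:Gamma}
\E_\rho e^{t\Gamma(y)}\le e^{t+Ct^2L}\qquad(t>0).
\end{equation}

For $\Xi$, fix $S$ with $|S|\le N/\lambda^2$ and assume $\mathcal E_S$. Relax the constraints $x\in\Omega^c$ and $S(x)=S$ to $|x_S|^2\ge\max(L^2,\lambda^2|S|)$. Given $u=x_S$, the vector $y=x_{S^c}$ is uniform on a sphere. Hence
\[
\E_\rho\big[e^{(1+\delta)\la h_u,y\ra}\bigm|u\big]\le\exp\Big(\frac{(1+\delta)^2|h_u|^2N(1-q)}{2(N-|S|)}\Big).
\]
Using the bound on $|h_u|$ and $N\xi'(q)\le C|u|^2$, we get $\E_\rho[e^{(1+\delta)\Xi}\mid u]\le e^{C\delta|u|^2}\le e^{|u|^2/8}$ for small $\delta$. The moments of $|x_S|^2$ under $\rho$ are at most those of a $\chi^2_{|S|}$ variable, so $\E_\rho e^{|x_S|^2/4}\le2^{|S|/2}$. Summing over $S$,
\begin{equation}\label{eq:Xi}
\int_{\Omega^c}\one_{\mathcal E_{S(x)}}e^{(1+\delta)\Xi}\,d\rho\le\sum_S2^{|S|/2}e^{-(L^2+\lambda^2|S|)/16}\le2e^{-L^2/16}.
\end{equation}

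Apply H\"older's inequality to \eqref{eq:first} with exponents $(1+\delta)/\delta$ and $1+\delta$. By \eqref{eq:Gamma} and \eqref{eq:Xi},
\[
\E\Big[\one_{\mathcal E}\int_{\Omega^c}e^Hd\rho\Big]\le\exp\big(N\xi(1)/2+CL/\delta-L^2/32\big).
\]
Markov's inequality completes the proof. For subexponential couplings, $H=\bar H$ with probability at least $1-e^{-N^c}$, which gives the stronger probability bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:huge}]
Call $\alpha$ \emph{large} if $|J_\alpha|>M_*$. When $Y=J$, no tuple of length $2$ is large. By \eqref{eq:tail}, a tuple of length $p\ge3$ is large with probability at most $N^{-p}\lambda^{6p}$. First moment bounds show that the following hold with probability $1-o(1)$. There are at most $\lambda^{7p_*}$ large tuples, no two of them share an index, and $\gamma_{p(\alpha)}|J_\alpha|\le\delta\sqrt N$ for all $\alpha$. The last statement uses that the limit in \eqref{eq:tail} is zero.

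Each large tuple then contributes at most
\[
\delta N^{-1/2}\max_{i\in\alpha}|x_i|^3\le\delta\max_{i\in\alpha}u_i^2+\lambda^3/\sqrt N.
\]
Summing over these disjoint tuples proves the lemma.
\end{proof}

For Lemma~\ref{lem:sparse} we use a bound on the injective norm $\|X\|_{\rm inj}=\sup_{|z_i|\le1}\la X,z_1\otimes\dots\otimes z_p\ra$.

\begin{fact}[{\cite[Corollary 1.6]{Boe24}}]\label{fact:inj}
Let $X\in(\R^N)^{\otimes p}$ have independent centered entries, bounded by $M$ and with variances at most $s^2$. With universal constants $c,C$, for all $t\ge0$,
\[
\Pr\big(\|X\|_{\rm inj}\ge4p^{3/2}s\sqrt N+Cp^3M\log^2N+t\big)\le Ce^{-ct^2/M^2}.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Since $N\xi'(q)\le C|u|^2$, it suffices to prove for any fixed $\delta'>0$ that
\[
|\bar H(u)|\le C\delta'|u|^2,\qquad|h_u|\le\sqrt{N\xi'(q)}+C\delta'|u|.
\]
For a large constant $M_0$, write $\bar J=J^\circ+J^\bullet+\E\bar J$. Here $J^\circ_\alpha$ is $J_\alpha\one\{|J_\alpha|\le M_0\}$ minus its mean. The entries of $J^\bullet$ are centered, bounded by $2M_*$, and have variance at most $C/M_0^2$. Also $|\E\bar J|\le1$ by admissibility.

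Choose $M_0$ large in terms of $\delta'$. By Fact~\ref{fact:inj}, with probability at least $1-e^{-N^c}$, each order of $J^\bullet+\E\bar J$ has injective norm at most $\delta'\sqrt N$. This part contributes at most $C\delta'|u|^2$ to $|\bar H(u)|$, and at most $C\delta'|u|$ to $|h_u|$.

Let $H^\circ$ be the Hamiltonian with couplings $J^\circ$, and fix $S$ and $u\ne0$. We have $|\phi(u)|^2\le C|u|^4/N$. So by Hoeffding's inequality, $|H^\circ(u)|\le\delta'|u|^2$ except with probability $e^{-c'N}$, where $c'$ depends on $\delta'$. The variables $\sqrt N\,\partial_jH^\circ(u)/|u|$, for $j\notin S$, are independent, centered, and $CM_0$-subgaussian. Their variances are at most $\xi'(q)/q$. By Bernstein's inequality, except with probability $e^{-c'N}$,
\[
\sum_{j\notin S}\frac{(\partial_jH^\circ(u))^2}{|u|^2}\le\frac{\xi'(q)}q+\delta'^2.
\]
Both sides, as well as $H^\circ(u)/|u|^2$, are polynomials in $(u/|u|,\sqrt q)$ with Lipschitz constant at most $N^C$. A net of mesh $N^{-C-1}$ over these parameters and all $|S|\le N/\lambda^2$ has $\exp(CN\lambda^{-2}\log N)=e^{o(N)}$ points. A union bound over the net finishes the proof.
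\end{proof}

\begin{thebibliography}{DHMR26}
\small
\bibitem[AC08]{AC08} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
\bibitem[AJ24]{AJ24} G.~Ben Arous and A.~Jagannath. Shattering versus metastability in spin glasses. arXiv:2104.08299.
\bibitem[AMS22]{AMS22} A.~El Alaoui, A.~Montanari, and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. arXiv:2203.05093.
\bibitem[AMS23]{AMS23} A.~El Alaoui, A.~Montanari, and M.~Sellke. Shattering in pure spherical spin glasses. arXiv:2307.04659.
\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Boe24]{Boe24} M.~T. Boedihardjo. Injective norm of random tensors with independent entries. arXiv:2412.21193.
\bibitem[CHS93]{CHS93} A.~Crisanti, H.~Horner, and H.-J. Sommers. The spherical $p$-spin interaction spin-glass model: the dynamics. \emph{Z. Phys. B} 92, 1993.
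\bibitem[CT73]{CT73} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem[DG21]{DG21} A.~Dembo and R.~Gheissari. Diffusions interacting through a random matrix: universality via stochastic Taylor expansion. \emph{Probab. Theory Related Fields} 180, 2021.
\bibitem[DHMR26]{DHMR26} H.~Du, B.~Huang, S.~Mohanty, and A.~Rajaraman. Sampling from the Sherrington--Kirkpatrick model up to criticality. arXiv:2610.17717.
\bibitem[EKZ22]{EKZ22} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem[GJ19]{GJ19} R.~Gheissari and A.~Jagannath. On the spectral gap of spherical spin glass dynamics. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55, 2019.
\bibitem[HLY26]{HLY26} Z.~Hou, J.~Liu, and Y.~Yu. Simulated annealing and weak Poincar\'e inequalities with inverse-polynomial accuracy for the Sherrington--Kirkpatrick model. arXiv:2610.09882.
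\bibitem[HMP24]{HMP24} B.~Huang, A.~Montanari, and H.~T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.
\bibitem[HMRW24]{HMRW24} B.~Huang, S.~Mohanty, A.~Rajaraman, and D.~X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075; \emph{STOC}, 2025.
\bibitem[Jan97]{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Kim26]{Kim26} T.~Kim. A sharp universality dichotomy for the free energy of spherical spin glasses. arXiv:2601.08599.
\bibitem[Kun24]{Kun24} D.~Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
\bibitem[LSS26]{LSS26} H.~Lee, J.~S. Sandhu, and J.~Shi. Potential Hessian ascent IV: Sampling the Sherrington--Kirkpatrick model at $\beta<1$. arXiv:2609.30590.
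\bibitem[Mar96]{Mar96} K.~Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem[MM06]{MM06} M.~M\'ezard and A.~Montanari. Reconstruction on trees and spin glass transition. \emph{J. Stat. Phys.} 124, 2006.
\bibitem[Ope26]{Ope26} OpenAI. A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase. Preprint, github.com/openai/math, 2026.
\bibitem[SS24]{SS24} M.~Sawhney and M.~Sellke. Free energy universality of spherical spin glasses. arXiv:2408.13701.
\bibitem[SVY00]{SVY00} S.~Sethuraman, S.~R.~S. Varadhan, and H.-T. Yau. Diffusive limit of a tagged particle in asymmetric simple exclusion processes. \emph{Comm. Pure Appl. Math.} 53, 2000.
\bibitem[Tal96]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\end{thebibliography}

\appendix

\section{Deferred calculations for the planted marginal}\label{app:prior}

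\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Write $W_\beta=w\circ\tau$, where $w(z)=\sum_\alpha r_\alpha(\beta\phi_\alpha(z))$ on the convex set $\{|z|\le\sqrt N,\ \|z\|_\infty\le2L\}$. Let $r'$ and $r''$ be the vectors of derivatives of the $r_\alpha$ at $\beta\phi_\alpha(z)$. By \eqref{eq:cum},
\[
|r''_\alpha|\le CL^2/\sqrt N,\qquad|r'_\alpha|\le N^{-(p(\alpha)+1)/2}+CL^2N^{-1/2}|\phi_\alpha(z)|.
\]
With \eqref{eq:phi}, this gives $|r'|\le CL^2$ and $\sum_{\alpha\ni i}(r'_\alpha)^2\le CL^6/N$.

(a) We have $dw=\beta\,d\phi^\top r'$ and $\partial_\beta dw=d\phi^\top(r'+\beta r''\phi)$, where $r''\phi$ is the entrywise product. Both have norm at most $CL^2$. Similarly,
\[
|\partial_iw|\le\frac{CL^3}{\sqrt N},\qquad\|d^2w\|_{\rm op}\le C\max_\alpha|r''_\alpha|+\frac{C|r'|}{\sqrt N}\le\frac{CL^2}{\sqrt N}.
\]
Composition with $\tau$ does not increase these bounds, except that it adds the diagonal matrix $(\tau''(x_i)\partial_iw)_i$ to the Hessian. Restriction to the sphere adds a multiple of the identity of size at most $|dw|/\sqrt N$. All of these Hessian terms are $o(1)$.

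(b) Changing the sign of $x_i$ changes $W_\beta$ by at most $CL^4/\sqrt N\le1$. So each sign of $x_i$ has $\pi_\beta$-probability at least $1/4$. Since $\Var_{\pi_\beta}x_i\le2$, it follows that $|\E_{\pi_\beta}x_i|\le\sqrt8$. The tail bound now follows from Fact~\ref{fact:BE}.

(c) The upper bound follows from $w(0)=0$ and $|dw|\le CL^2$. For the lower bound, Jensen's inequality and \eqref{eq:taylor} give
\[
\log\E_\rho e^{W_1}\ge\sum_\alpha\kappa_\alpha\E_\rho\theta_\alpha^3-C-C\sum_\alpha\E_\rho\theta_\alpha^4.
\]
Since $\tau$ is odd, only even tuples contribute to the first sum. By \eqref{eq:phi} and \eqref{eq:theta}, that sum is $O(L^4/\sqrt N)$. The last sum is at most $C\sum_pN^{2-p}\le C$.
\end{proof}

\end{document}
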